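# A Short Regret Analysis of K-Step Lookahead Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gan (2026) proposed LGKT, an algorithm that learns from a single trajectory to choose actions whose $K$-step lookahead reward clears a threshold. Their main theorem bounds its regret by $\max\{\mathcal O((K-1)\sqrt{SAT}),\,\mathcal O(C_{K-1}\sqrt{SAT\log T})\}$. We give a short proof for the same algorithm and tuning. Its central step bounds the wait for exploration samples in terms of itself, using only Jensen's inequality. On each fixed instance, the first term of the maximum already suffices. We also determine how far the bound is uniform in the gap: it loses a factor $\sqrt{\log T}$ for a narrow range of gaps, this loss is unavoidable, and a small change of tuning removes it.

## 1 Introduction

An agent that cannot reset its environment has few opportunities to observe long-term returns. Xu and Gan (2026) therefore ask it to look only $K$ steps ahead and to accept any action whose lookahead reward reaches a threshold. Their algorithm estimates these rewards from occasional rollouts, each triggered by a coin whose bias decays with a visit count.

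The difficulty in the analysis is to show that enough rollouts arrive in time. The original argument, which is the only one we know of, follows two sample counts along a sequence of stopping times. It relates the counts by a Chernoff bound and applies a time-uniform confidence bound. It then makes separate tail calculations for overestimation and underestimation.

We instead ask how many tosses are needed to obtain $m$ rollouts. A toss with bias $\epsilon$ satisfies $\mathbb E[\mathbb I\{\text{heads}\}/\epsilon]=1$, so tosses can be counted by weighting the heads. For $K=2$, this shows that the expected number $f$ of tosses satisfies
$$f\le m\big(1+\eta\sqrt f\big),$$
where $\eta$ is the exploration parameter. No concentration bound for the number of rollouts is needed. This leads to the following results.

- **The regret bound.** We prove Theorem 4.4 of Xu and Gan for LGKT with time-varying thresholds, with a polylogarithmic second term (Theorem 4.4(i)). The proof uses only the Azuma–Hoeffding, Cauchy–Schwarz and Jensen inequalities. The case $K=1$ is Theorem 4.2.
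- **Its dependence on the gap.** If the hidden constant must also be independent of the gap, the original statement is false by a factor $\sqrt{\log T}$ (Proposition 4.5). We prove the corrected uniform bound, and recover the stated rate by retuning $\eta$ (Theorem 4.4(ii)–(iii)). For $K\ge3$, these two additions assume $C_{K-1}\ge(K-2)A$, which the subroutine suggested by Xu and Gan satisfies.

### 1.1 Additional Related Work

**Thresholding Bandits.** Bounded regret given a known reward level was studied by Bubeck et al. (2013), Garivier et al. (2019), Michel et al. (2023) and Feng et al. (2025). We charge uniform exploration to the plays it gives the best action. This idea appears in Garivier et al. (Appendix C), in Michel et al., and in Xu and Gan. Our upper bound on the number of rollouts is also Xu and Gan's calculation. We reprove both.

**Randomized Exploration.** Concentrating the number of exploration samples is the classical way to analyze $\epsilon$-greedy methods (Auer et al., 2002). Inverse-probability weighting goes back to Horvitz and Thompson (1952), and Agrawal and Goyal (2013) use inverse probabilities to control waiting times in Thompson sampling. Our contribution is to observe that, for LGKT, this weighting gives a self-bounding inequality.

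## 2 Problem Setup

The MDP has $S$ states and $A\ge2$ actions, and runs for steps $t=1,\dots,T$ with $T\ge3$. (Xu and Gan start at $t=0$, which shifts $T$ by one.) At step $t$ the learner plays $a_t$ in state $s_t$, receives $r_t$, and moves to a fresh draw $s_{t+1}\sim P_{a_t}(s_t)$. We write $x=(s,a)$ for a state-action pair and $R_x$ for its mean reward.

**Assumption 2.1 (Reward Noise).** Given the past and $a_t$, the noise $\xi_t=r_t-R_{s_t,a_t}$ satisfies $\mathbb E\,e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

This assumption is in force throughout. It is implicit in the original analysis, which applies a sub-Gaussian confidence bound. Reward distributions may change over time.

We use the Azuma–Hoeffding inequality in the following form. Suppose steps are selected by a rule that decides on step $t$ before seeing $r_t$. Then, for $u>0$ and either sign,
$$\mathbb P\Big(\text{at least $n$ steps are selected, and }\pm\!\!\sum_{\text{first $n$ selected}}\!\!\xi_t\ge u\Big)\le e^{-u^2/(2n)}.\tag{1}$$
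This is Markov's inequality for the supermartingale $\prod e^{\lambda\xi_t-\lambda^2/2}$ over those steps, with $\lambda=\pm u/n$.

## 3 K-Step Lookahead Rewards and Thresholding Regret

Set $r^0_x=0$ and
$$r^k_{s,a}=R_{s,a}+\mathbb E_{s'\sim P_a(s)}\Big[\max_{a'}r^{k-1}_{s',a'}\Big].$$
Let $v_x=r^K_x-R_x$ be the value of the best $(K-1)$-step continuation. In each state $s$, fix an action $a^*_s$ maximizing $r^K_{s,a}$, and call $(s,a_s^*)$ a *best pair*.

Given thresholds $\gamma_t$, playing $x$ at step $t$ costs $\big(\gamma_t-r_x^{\min\{K,T-t+1\}}\big)_+$. The oracle plays uniformly among the actions of zero cost, or plays a cheapest action if there are none. The regret $\mathcal R$ is the learner's expected total cost minus the oracle's.

**Gaps.** Let
$$\Delta=\min\Big\{\tfrac12,\ \min_{x,t}|\gamma_t-r^K_x|\Big\}.$$
The tuning of LGKT requires $\Delta>0$. Let $\rho\ge1$ be the least number such that $\gamma_t-r^K_x\le\rho\Delta$ for all $x,t$. Apart from the cap at $1/2$, which the algorithm itself imposes, $\rho$ is the constant $C_{\rm diff}$ that Xu and Gan absorb into $\mathcal O(\cdot)$. We display it, and $O(\cdot)$ below hides only absolute constants.

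**Regret as Mistakes.** Call step $t$ a *mistake* if $r^K_{s_t,a_t}<\gamma_t$, and let $W$ be the number of mistakes. We bound the regret by bounding $\mathbb EW$.

## 4 Online K-Step Lookahead

We recall the two algorithms of Xu and Gan and state their guarantees. Statements 4.1–4.4 are numbered to match their counterparts in that paper.

**Assumption 4.1 (Attainable Threshold).** For all $s$ and $t$, $r^K_{s,a^*_s}\ge\gamma_t$.

The oracle's cost is nonnegative. Under Assumption 4.1, each of the last $K-1$ steps, where the lookahead is shortened, costs at most $2K\max_x|R_x|$. Hence
$$\mathcal R\le\rho\Delta\,\mathbb EW+B,\qquad B:=2K(K-1)\max_x|R_x|.\tag{2}$$

### 4.1 One-Step Lookahead

Let $N_x$ be the number of plays of $x$ so far, and $\hat R_x$ their average reward. Put
$$b(n)=\sqrt{g(n+2)/(n+2)},\qquad g(t)=3\log t.$$

Given indices $\mathrm{LCB}_x$, a pair *passes* at step $t$ if $\mathrm{LCB}_x\ge\gamma_t$. A **thresholding move** plays the passing action of largest index in the current state. If no action passes, it plays a uniformly random action.

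The algorithm LG1T makes only thresholding moves. Its index is $\mathrm{LCB}_x=\hat R_x-b(N_x)$, or $-\infty$ when $N_x=0$.

**Theorem 4.2.** *Let $K=1$ and let Assumption 4.1 hold. Suppose $\Delta_+\in(0,1/2]$ and $\rho_+\ge1$ are such that every $R_x-\gamma_t$ lies in $[-\rho_+\Delta_+,0)\cup[\Delta_+,\infty)$. With $L=\log(1/\Delta_+)$, LG1T satisfies*
$$\mathcal R\le O\Big(\rho_+\min\big\{SAL/\Delta_+,\ \sqrt{SATL}\big\}\Big).$$

The proof is in Appendix A.2. A logarithm of the gap also occurs in Xu and Gan's proof, although their statement suppresses it. Appendix B.2 shows that it is necessary.

### 4.2 K-Step Lookahead

For $K\ge2$, each pair $x$ has its own copy $\mathrm{ALG}_x$ of a sampling subroutine, which uses only its own data. A **rollout for $x$** is a move in which $\mathrm{ALG}_x$ chooses $K-1$ consecutive actions. Let $M_x$ be the number of completed rollouts for $x$, and $\hat v_x$ the average of their total rewards. Plays inside rollouts also update $N$ and $\hat R$. The index is
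$$\mathrm{LCB}_x=\hat R_x+\hat v_x-b(N_x)-b(M_x),$$
or $-\infty$ when $M_x=0$. Our upper bounds do not depend on this last convention.

> **Algorithm 1: LGKT** (Xu and Gan, 2026), with decay rate $p=1/2$ and $\eta\in(0,1/2]$
>
> 1. Start with a thresholding move.
> 2. After each completed move, let $x$ be the pair played last. Toss a coin *for $x$*, with heads probability $\epsilon=\min\{1,\,1/(\eta\sqrt{N_x+1})\}$.
> 3. On heads, the next move is a rollout for $x$. On tails, it is a thresholding move.

Play stops after step $T$, possibly cutting a rollout short. If a move is completed at step $T$, we still toss its coin. The original tuning is $\eta=\Delta$.

**Assumption 4.3 (Low-Regret Sampling).** There is $C=C_{K-1}\ge1$ with the following property. Call $\mathrm{ALG}_x$ repeatedly, where $x=(s,a)$, each time from a fresh state drawn from $P_a(s)$. Let $Y_h$ be the sum of the mean rewards of the pairs played in call $h$. For each $H\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
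$$\Big|Hv_x-\sum_{h=1}^HY_h\Big|\le\sqrt{CH\log(SAH/\delta)}.$$

This is Xu and Gan's assumption, with a missing factor $H$ restored and with the absolute value that their proof uses (see Remark 4.6). The coin for $x$ does not depend on the state reached from $x$. The rollouts for $x$ therefore form an initial segment of such a sequence of calls.

**Theorem 4.4.** *Let $K\ge2$, let Assumptions 4.1 and 4.3 hold, and put $D=\max\{K-1,C\}$.*

*(i) With $\eta=\Delta$, for every $T$,*
$$\mathcal R\le4\rho(K-1)\sqrt{SAT}+O\!\left(\frac{\rho SA^2D^2\log^2T}{\Delta}\right)+B.$$
*For a fixed MDP and fixed $K,C,\Delta,\rho$, the right side is $(4+o(1))\rho(K-1)\sqrt{SAT}$. In particular, the regret is*
$$\max\Big\{\mathcal O\big((K-1)\sqrt{SAT}\big),\ \mathcal O\big(C\sqrt{SAT\log T}\big)\Big\}.$$

*Suppose further that $C\ge(K-2)A$, and put $q=(\Delta/C)\sqrt{T/(SA)}$.*

*(ii) With $\eta=\Delta$, we have $\mathcal R\le O(\rho C\sqrt{SAT\log T})+B$ unless $\log^{1/2}T<q<\log^{3/2}T$. In that range, $\mathcal R\le O(\rho C\sqrt{SAT}\,\log T)+B$.*

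*(iii) With $\eta=\Delta/\sqrt{\log T}$, we have $\mathcal R\le O(\rho C\sqrt{SAT\log T})+B$ for every $q$.*

The proof (Appendix A.3) has three steps: 1) rollouts are rare; 2) a fixed number $m$ of rollouts classifies a pair correctly; 3) the wait for those $m$ rollouts is short. The exception in (ii) cannot be removed.

**Proposition 4.5.** *Let $T$ be sufficiently large, $\Delta=(\log T)/\sqrt T$, and $1\le\rho\le1/\Delta-1$. There is an instance with these gap parameters, with $S=1$ and $A=K=2$, that satisfies all the assumptions with $C=27$, and on which LGKT with $\eta=\Delta$ has*
$$\mathcal R\ge\tfrac18\,\rho\sqrt T\,\log T.$$

The construction is in Appendix B.1. It also shows that the factor $\rho$ is necessary.

**Remark 4.6 (Other Readings of the Hypotheses).** The original theorem prints $g(t)=\sqrt{3\log(t)/t}$, while its proof uses $3\log t$. Our proof needs only $0\le g(t)\le3\log t$ for $t\ge3$, so it covers both.

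One may also drop the absolute value in Assumption 4.3. Given the earlier calls, $Y_h$ has mean at most $v_x$, and $|Y_h|\le K\max_x|R_x|$. Azuma's inequality then supplies the other direction, with $C$ replaced by $O(C+K^2\max_xR_x^2)$.

**Remark 4.7 (Comparison with the Original Argument).** Appendix D.3 of Xu and Gan needs a visit count $u$ with $2\Delta C\log T/\sqrt{u-1}\le\Delta^2/4$. This forces $u>64C^2\log^2T/\Delta^2$, whereas the value chosen there has one factor of $\log T$. That accounts for the discrepancy in Proposition 4.5. The same argument assigns a toss to every play, which is accurate only for $K=2$. The variable $X_x$ in our Step 3 handles plays that receive no toss.

## 5 Conclusion

The regret of LGKT consists of the cost of its rollouts and the cost of waiting for them. Both can be bounded directly in expectation, so concentration is needed only for the reward estimates. On a fixed instance the rollouts dominate. Over all gaps, the wait can cost an extra factor $\sqrt{\log T}$, which slightly more exploration removes.

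## A Technical Details of Section 4

### A.1 Charging Mistakes to Pairs

A pair $x$ is *correctly classified* at step $t$ if it passes exactly when $r^K_x\ge\gamma_t$. Give best pairs weight $w_x=A$ and all other pairs weight $w_x=1$. Then
$$\sum_xw_x\le2SA,\qquad\sum_xw_x^2\le2SA^2.$$

**Lemma A.1.** *Suppose that before each action some pairs are marked, based on the past. Suppose that on an event $\mathcal E$, unmarked pairs are always correctly classified. Let $U_x$ count the thresholding moves that play $x$ while it is marked. Then the expected number of mistakes in thresholding moves is at most*
$$\sum_xw_x\,\mathbb EU_x+T\,\mathbb P(\mathcal E^c).$$

*Proof.* Consider such a mistake on $\mathcal E$. If the pair played passes, then it is marked and is not a best pair, so it is counted by its own $U_x$.

Otherwise no action passes, and by Assumption 4.1 the current best pair is marked. At every thresholding move with these two properties, the best pair is played with probability $1/A$ given the past. The expected number of such moves is therefore at most $A\sum_s\mathbb EU_{s,a^*_s}$. ∎

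### A.2 Proof of Theorem 4.2

Mark exactly the misclassified pairs, so that $\mathbb P(\mathcal E)=1$. If a pair is misclassified after $n\ge1$ plays, its average noise is either above $b(n)$ or below $b(n)-\Delta_+$. There is $n_0=O(L/\Delta_+^2)$ such that $b(n)\le\Delta_+/2$ for $n\ge n_0$. Each value of $n$ precedes at most one play of the pair, so (1) gives
$$\mathbb EU_x\le n_0+\sum_{n\ge n_0}\Big((n+2)^{-3n/(2n+4)}+e^{-n\Delta_+^2/8}\Big)=O(L/\Delta_+^2).$$
Each mistake costs at most $\rho_+\Delta_+$. By Lemma A.1,
$$\mathcal R\le\rho_+\min\{O(SAL/\Delta_+),\ \Delta_+T\}.$$
This minimum is also at most the geometric mean of its entries, which is $O(\sqrt{SATL})$. ∎

### A.3 Proof of Theorem 4.4

If $T<SA$, then (2) gives $\mathcal R\le\rho\sqrt{SAT}+B$, and all claims follow. Assume $T\ge SA$, and set
$$\ell=\log T,\qquad m=\lceil169D\ell/\Delta^2\rceil,\qquad z=2\sqrt{SAT}/\eta.$$

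**Step 1: Rollouts are rare.** Let $Z$ be the total number of heads. The tosses for $x$ occur at distinct positive values of $N_x$, and the final counts $N_x(T)$ sum to $T$. By Cauchy–Schwarz,
$$\mathbb EZ\le\mathbb E\sum_x\sum_{n=1}^{N_x(T)}\frac1{\eta\sqrt n}\le\frac2\eta\,\mathbb E\sum_x\sqrt{N_x(T)}\le z.\tag{3}$$
Rollouts thus contribute at most $(K-1)z$ to $\mathbb EW$.

**Step 2: $m$ rollouts suffice.** Fix $x$ and $n\le T$. By (1) and Assumption 4.3, each of the following is violated with probability at most $T^{-3}$:

- the total noise in the first $n$ plays of $x$ is at most $\sqrt{8n\ell}$ in absolute value;
- the total noise in the first $n$ rollouts for $x$ is at most $\sqrt{8(K-1)n\ell}$ in absolute value;
- those rollouts satisfy $|nv_x-\sum_{h\le n}Y_h|\le\sqrt{5Cn\ell}$.

A statement about plays or rollouts that are never completed counts as true. Let $\mathcal E$ be the event that all of these statements hold for all $x$ and $n$. Then $\mathbb P(\mathcal E^c)\le3SAT\cdot T^{-3}\le3/T$.

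We always have $N_x\ge M_x$, and $b(n)\le\sqrt{6\ell/n}$ for $n\le T$. So on $\mathcal E$, whenever $M_x\ge m$,
$$|\mathrm{LCB}_x-r^K_x|\le\big(2\sqrt8+\sqrt5+2\sqrt6\big)\sqrt{D\ell/m}<\Delta,$$
and $x$ is correctly classified. Lemma A.1 therefore applies if we mark $x$ while $M_x<m$.

**Step 3: The wait is short.** Let $F_x$ count the tosses for $x$ made while $x$ is marked, and let $f_x=\mathbb EF_x$. Every thresholding move is followed by a toss, so $U_x\le F_x$.

Let $X_x$ count the plays of $x$ that are not immediately followed by a toss, and let $\chi_x=\mathbb EX_x$. These plays occur only in the first $K-2$ steps of a rollout, so $\sum_x\chi_x\le(K-2)z$.

Among the $F_x$ tosses, at most $m$ are heads. At each of these tosses $N_x\le F_x+X_x$, and hence $1/\epsilon\le1+\eta\sqrt{F_x+X_x}$. Every toss satisfies $\mathbb E[\mathbb I\{\text{heads}\}/\epsilon\mid\text{past}]=1$, and we know before a toss whether it counts toward $F_x$. With Jensen's inequality, this gives
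$$f_x=\mathbb E\sum_{\text{these tosses}}\frac{\mathbb I\{\text{heads}\}}{\epsilon}\le m\,\mathbb E\big[1+\eta\sqrt{F_x+X_x}\big]\le m+\eta m\sqrt{f_x+\chi_x}.$$
Since $f_x\le T$ is finite and $\eta m\sqrt{f_x}\le(f_x+\eta^2m^2)/2$, we obtain
$$f_x\le2m+\eta^2m^2+2\eta m\sqrt{\chi_x}.$$

**Combining the steps.** By Cauchy–Schwarz, $\sum_xw_x\sqrt{\chi_x}\le A\sqrt{2S(K-2)z}$. Step 1 and Lemma A.1 now give
$$\begin{aligned}\mathbb EW&\le(K-1)z+\sum_xw_xf_x+3\\&\le(K-1)z+5SAm+2SA\eta^2m^2+2\eta mA\sqrt{2S(K-2)z}.\end{aligned}\tag{4}$$
The last term is at most $(K-2)z+2SA^2\eta^2m^2$. Taking $\eta=\Delta$ and using (2) proves (i).

**Parts (ii) and (iii).** These follow by substitution into (4). The condition $C\ge(K-2)A$, together with $C\ge1$ and $A\ge2$, implies $D=C$. Put $\theta=\Delta/\eta$, and note that
$$\Delta T=Cq\sqrt{SAT},\qquad SA/\Delta=\sqrt{SAT}/(Cq).$$
Then (2), (4) and $W\le T$ give
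$$\mathcal R\le B+O\big(\rho C\sqrt{SAT}\big)\cdot\min\left\{q,\ \theta+\frac{\ell+\ell^2/\theta^2}{q}+\frac{\ell}{\sqrt{\theta q}}\right\}.$$
For $\theta=1$, the second entry is at most $4\ell$ when $q\ge\ell$, and at most $4\sqrt\ell$ when $q\ge\ell^{3/2}$. For $\theta=\sqrt\ell$, it is at most $4\sqrt\ell$ when $q\ge\sqrt\ell$. Using the first entry for the remaining values of $q$ proves both parts. ∎

## B Necessity of the Logarithmic Factors

### B.1 Proof of Proposition 4.5

**The instance.** Take one state and two actions with noiseless rewards $R_+=1$ and $R_-=1-(\rho+1)\Delta\ge0$. Let $\gamma_t=2-\Delta$. Then
$$v_x=1,\qquad r^2_+=\gamma_t+\Delta,\qquad r^2_-=\gamma_t-\rho\Delta.$$
The oracle pays nothing before step $T$, and pays the least possible cost at step $T$. So $\mathcal R$ is at least $\rho\Delta$ times the expected number of plays of $-$ before step $T$.

**The subroutine.** Let $H_0=6\sqrt T/\Delta=6T/\log T$. Write $G_H=H-\sum_{h\le H}Y_h$ for the shortfall after $H$ calls. On call $H$, each copy plays $-$ exactly when $H\le H_0$ and $G_{H-1}\le\Delta H$. Such a play adds between $2\Delta$ and $1$ to the shortfall. By induction,
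$$G_H>\Delta H\quad(1\le H\le H_0),\qquad 0\le G_H\le1+\Delta\min\{H,H_0\}\quad(H\ge1).$$

For large $T$, the quantity $\Delta^2\min\{H,H_0\}$ is at most $1$ if $H\le\sqrt T$. It is at most $6\log T\le12\log H$ otherwise. Hence
$$G_H^2\le2+24H\log(2H)\le27H\log(2H),$$
which verifies Assumption 4.3.

**The regret.** By (3), $\mathbb EZ\le2\sqrt{2T}/\Delta\le H_0/2$. Thus $Z\le H_0$ with probability at least $1/2$. On this event, $\hat v_x<1-\Delta$ whenever it is defined, so no action ever passes. For large $T$, at least $T-1-H_0\ge T/2$ steps before $T$ are then uniform draws.

The expected number of uniform draws before step $T$ is therefore at least $T/4$. Each selects $-$ with probability $1/2$ given the past, so $\mathcal R\ge\rho\Delta T/8$. ∎

This argument works for any $g\ge0$. For $g(t)=3\log t$, the same order of regret occurs even if the subroutine always plays $+$. Take $\Delta=(\log T)/(4\sqrt T)$ and $H_0=6\sqrt T/\Delta$. Then $b(H_0)^2\sim2\Delta^2$ and $b$ is decreasing, so again nothing passes when $Z\le H_0$.

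### B.2 The Logarithm in Theorem 4.2

Take one state, a constant threshold $\gamma$, noiseless rewards $\gamma\pm\Delta_+$, and $T=\lfloor L/\Delta_+^2\rfloor-2$. For small $\Delta_+$, we have $b(n)>\Delta_+$ for all $n\le T$. LG1T therefore plays uniformly throughout. Its regret is
$$\Delta_+T/2=\Theta(L/\Delta_+)=\Theta(\sqrt{TL}),$$
which matches both bounds of Theorem 4.2.
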